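# No Polynomial Free Lunch for Two-Population Coevolution with Bounded Outcome Sets and Solution Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coevolution is known to exhibit free lunches. This paper asks how many evaluations a free lunch can save. We consider two populations, a uniformly random interaction function with a fixed finite outcome set, and solution configurations made of a bounded number of individuals. The budget $m$ must suffice to evaluate one individual against the whole opposing population.

We prove that every search algorithm in this setting is matched, up to vanishing additive error, by a non-adaptive heuristic making $m^{1+o(1)}$ evaluations. The heuristic completely evaluates a blindly chosen sample of individuals. With a suitable candidate selection function, it matches the algorithm for all label-independent solution concepts and all bounded performance metrics at once.

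The overhead cannot be made polylogarithmic. We give a pass/fail solution concept for which adaptivity saves a factor $\exp(\Omega(\sqrt{\log m}))$. When the outcome set may grow, the same construction saves a polynomial factor.

## Categories and Subject Descriptors

F.2 [**Analysis of Algorithms and Problem Complexity**]; I.2.8 [**Problem Solving, Control Methods, and Search**]

## General Terms

Theory

## Keywords

No Free Lunch, Coevolution, Solution Concept, Adaptivity

## 1. INTRODUCTION

In traditional optimization, the No-Free-Lunch (NFL) theorem says that no algorithm improves on blind sampling when all objective functions are equally likely [23]. In coevolution some algorithms do [24]. An algorithm can discard a candidate after a few tests, look for unusual tests, and let each population direct the search in the other.

Service and Tauritz [21] proposed classifying these free lunches by solution concept. Their definitions detect any difference between two heuristics, however small. The practical question behind the classification is quantitative: for which solution concepts is coevolution substantially cheaper than evaluating random individuals in full?

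Our main result answers this question at the polynomial scale. Assume two populations, the uniform average over interaction functions, a fixed outcome set, configurations of bounded size, and a budget $m$ that pays for one complete evaluation. Then no label-independent solution concept permits a polynomial saving. Blind complete evaluation with budget $m^{1+o(1)}$ reproduces the distribution of results of any algorithm, up to relabeling and vanishing error. There is no restriction on how adaptive the algorithm is, and no monotonicity is assumed. As in all NFL results, only evaluations are counted.

Our second result shows that superpolylogarithmic savings do occur, and that the bound on the outcome set is necessary.

Section 2 reviews earlier work. Section 3 describes the solution concepts covered, and Section 4 states the theorems. Section 5 develops inequalities for adaptive procedures, which Section 6 uses to prove the theorems. Section 7 lists open questions.

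## 2. NO-FREE-LUNCH BACKGROUND

### 2.1 Coevolutionary Free Lunches

Wolpert and Macready [24] found free lunches for maximin. Service and Tauritz found them for maximization over all test cases [21] and for Pareto coevolution [22]. Service [20] studied unbiased solution concepts. Popovici and Winston [18] studied optimal algorithms for worst-case optimization, and Popovici [17] related test-based free lunches to supervised learning. Lehre and Lin [14] proved an NFL theorem and black-box lower bounds for pure Nash equilibria. These works do not bound the saving uniformly over solution concepts.

### 2.2 Adaptive Queries

The closest general simulation we know is the canonical tester of Goldreich and Trevisan [10]. In our setting it evaluates an $m\times m$ block, which removes adaptivity at quadratic cost. Feige et al. [5] limit what a bounded number of adaptive rounds achieves when searching for cliques in a random graph. Galicza and Pete [8] show that a sparse non-adaptive sample reveals little about a transitive function. Adaptive sampling is harder to control: some balanced functions can be computed while reading each bit with polynomially small probability [1].

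Our proofs borrow several ideas.

- Lemma 5.1 uses a first-level estimate of the kind found in [16, 19], and Lemma 5.2 follows the induction of Kim and Vu [12].
- Lemma 5.3 is a version, for rows and columns, of the level inequalities for global functions [11].
- Lemma 5.4 is a higher-order relative of the Schramm–Steif inequality [19]. Iterated martingales for decision trees appear in [9].
- Section 6.4 is inspired by spread approximations [13] and by the optimality conditions for log-optimal portfolios [3].

## 3. SOLUTION CONCEPTS

Let there be $n$ candidates, $k$ tests and a finite outcome set $\mathcal Y$. An interaction function is a matrix $g\in\mathcal Y^{n\times k}$, drawn uniformly at random. An outcome may record payoffs to both participants. We identify individuals with rows and columns, and call both *lines*.

A *configuration* $c$ is a tuple of at most $r$ individuals from either population. A *relabeling* permutes the rows and permutes the columns. A solution concept is *label-independent* if its solution sets, in every context, are carried along by relabelings.

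Examples include maximin, maximization of expected utility, maximization over all test cases, cooperative coevolution, pure Nash equilibrium, and finding a member of the Pareto front. Returning an entire front, or a mixed strategy of unbounded support, is not covered.

**Definition 3.1 (Result).** *The result of returning $c$ on $g$ is the class of the pair $(g,c)$ under relabeling. A performance metric is a function $\Phi$ from results to $[0,1]$.*

The metrics of [21] are functions of the labeled graph induced by Ficici's weak preference relation [6, 7]. For a label-independent concept, the result determines this graph up to isomorphism. Definition 3.1 therefore includes all such metrics with values in $[0,1]$.

## 4. FRAMEWORK

### 4.1 Algorithm Model

We use the candidate selection model of [21], with randomization allowed. An algorithm with *budget* $m$ consists of a search heuristic, which adaptively evaluates at most $m$ cells, and a candidate selection function, which then returns a configuration.

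**Definition 4.1 (Census).** *The census with allowance $B$ evaluates every cell of the first $\min(n,\lfloor B/k\rfloor)$ rows and of the first $\min(k,\lfloor B/n\rfloor)$ columns.*

The census makes at most $2B$ evaluations. When $n>B$, it is simply blind search with each sampled candidate run on all tests.

### 4.2 Theorem Statement

**Theorem 4.2 (No Polynomial Free Lunch).** *Fix $\mathcal Y$, $r\ge1$ and $0<\gamma<1$, and let $m$ be sufficiently large. For all $n,k$ with $\min(n,k)\le m$ and every algorithm with budget $m$, there is a candidate selection function for the census with allowance $m^{1+\gamma}$ such that the two distributions of results are within total variation distance $m^{-\gamma/10}$.*

This selection function depends on the algorithm but not on the solution concept or the metric. The Bayes optimal selection function for a given metric does at least as well, which gives the following corollary.

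**Corollary 4.3 (One Heuristic Suffices).** *Under the same assumptions, let $\Phi$ be any performance metric. The census with allowance $m^{1+\gamma}$ and Bayes optimal selection has expected performance at least that of every algorithm with budget $m$, minus $m^{-\gamma/10}$.*

**Theorem 4.4 (Large Free Lunches).** *For integers $q\ge2$ and $j\ge1$, let*
$$|\mathcal Y|=q,\qquad k=q^{j+1},\qquad n=k^{2j+4},\qquad m=(j+2q)n.$$
*There is a label-independent solution concept, whose configurations are single candidates, with the following properties as $k\to\infty$. Some algorithm with budget $m$ returns a solution with probability $1-o(1)$. Every algorithm that evaluates at most $nk/2$ cells, chosen in advance, does so with probability $o(1)$.*

For fixed $q$, the ratio $nk/(2m)$ of these budgets is
$$\exp\Big((1+o(1))\sqrt{\tfrac12\ln q\,\ln m}\Big).$$
For $j=1$ and $q\to\infty$, it is $\Theta(m^{1/13})$.

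## 5. ADAPTIVE PROCEDURES

### 5.1 Notation

We work along an arbitrary sequence of instances with $m\to\infty$. *Bounded* means bounded independently of $m$, and *polynomial* means at most $m^{O(1)}$. Deterministic bounds such as $a,b,u$ lie between $m^{-O(1)}$ and $m^{O(1)}$.

Adapting the notation of [4], for nonnegative polynomially bounded random variables we write $X\prec Y$ if, for all $\varepsilon,D>0$ and all large $m$,
$$\Pr(X>m^\varepsilon Y+m^{-D})\le m^{-D}.$$
Estimates are uniform over their indices, including index sets of any fixed size.

The relation is transitive. It is preserved by products, by polynomially long sums, and by a change of measure with bounded density. By Markov's inequality it is also preserved by conditional expectation. Finally, $X\prec Y+\sqrt{XY}$ implies $X\prec Y$.

Let $M_t$ be a polynomially bounded martingale of polynomial length, with $M_0=0$ and increments $d_t$. Put
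$$V_t=\sum_{i\le t}\big(\|d_i\|^2+\mathbb E_{i-1}\|d_i\|^2\big),$$
and let $V$ be its final value. For real martingales, Bercu and Touati [2, Theorem 2.1] prove that $\Pr(|M_t|\ge x,\ V_t\le y)\le2e^{-x^2/(2y)}$. A union bound over $t$ and dyadic $y$ gives
$$\max_t\|M_t\|^2\prec V.\tag{1}$$
This extends to Hilbert space by applying the real case to the last sum in $\|M_t\|^2=\sum\|d_i\|^2+2\sum\langle M_{i-1},d_i\rangle$.

If $M_t$ is real and $|d_t|\prec b$, applying (1) also to $\sum(d_t^2-\mathbb E_{t-1}d_t^2)$ gives
$$\max_t|M_t|^2\prec b^2+\sum_t\mathbb E_{t-1}d_t^2.\tag{2}$$

Below, $x=(x_e)$ is a polynomial family of independent finite-valued variables. The lemmas also hold conditionally on a background $\sigma$-field, with the same proofs. Expectations and norms are then conditional, and $\prec$ refers to the overall probability.

### 5.2 Concentration

Consider a randomized procedure that adaptively reads some of the variables and outputs a polynomially bounded number $h\ge0$. Write $f=\mathbb E[h\mid x]$.

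**Lemma 5.1 (Concentration).** *Suppose that $\mathbb Eh\prec a$, and that $f_e:=\mathbb E[h\mathbf 1(e\text{ is read})\mid x]\prec b$ for all $e$. Then $|f-\mathbb Eh|\prec\sqrt{ab}+b$.*

**Proof.** Suppose $f\prec u$ for a number $u$. Expose the variables in uniformly random order, and consider the Doob martingale of $f$.

Condition on the variables exposed so far. For an unexposed $e$, let $\phi_e(x_e)$ be the increment that exposing $e$ would cause. Since $f-f_e$ does not depend on $x_e$, we have $|\phi_e|\prec b$.

Put $H=\sum_e\mathbb E\phi_e^2$. Unread variables keep their distribution given the procedure's transcript, so
$$H=\mathbb E\Big[h\sum_e\phi_e\Big]=\mathbb E\Big[h\sum_{e\text{ read}}\phi_e\Big].$$
The last sum is a martingale in the order of reading. By (1) and Cauchy–Schwarz,
$$H\prec(\mathbb Eh)^{1/2}\Big(\sum_e\mathbb E\big[f_e(\phi_e^2+\mathbb E\phi_e^2)\big]\Big)^{1/2}\prec\sqrt{ubH}.$$
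Hence $H\prec ub$. When $t$ variables remain unexposed, the next Doob increment has conditional variance $H/t$. The harmonic sum is logarithmic, so (2) gives
$$|f-\mathbb Eh|\prec\sqrt{ub}+b.$$
In particular, $f\prec a+b+\sqrt{ub}$. Iterating from a polynomial $u$ gives $f\prec a+b$. Now take $u=a+b$. □

Next suppose that the procedure reads *objects*. These are sets of variables from a polynomial family, and each variable lies in at most three of them. Let $O$ be the set of objects read. For a set $S$ of objects, $x_S$ denotes the variables in their union.

**Lemma 5.2 (Iterated Concentration).** *Suppose that for every $C$ there is an $s$ such that $\Pr(S\subseteq O\mid x)\prec m^{-C}$ whenever $|S|=s$. Suppose also that $\mathbb Eh\prec a$, and that*
$$\mathbb E[h\mathbf 1(S\subseteq O)\mid x_S]\prec b$$
*for every bounded nonempty $S$. Then $|f-\mathbb Eh|\prec\sqrt{ab}+b$.*

**Proof.** Let $f_S=\mathbb E[h\mathbf 1(S\subseteq O)\mid x]$. The first hypothesis gives $f_S\prec b$ for all $S$ of some fixed size. We descend on $|S|$.

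Condition on $x_S$ and apply Lemma 5.1 to $h\mathbf 1(S\subseteq O)$. A remaining variable $e$ can be read only through an object outside $S$, and $\sum_{o\ni e}f_{S\cup\{o\}}\prec b$ by induction. For nonempty $S$ this yields $f_S\prec b$. For $S=\emptyset$ it yields the claim. □

### 5.3 Components Covered by Few Lines

Now let the variables be indexed by a set $A$ of cells, with $n$ and $k$ polynomial. The Efron–Stein decomposition [15, Section 8.3] is the orthogonal decomposition $f=\sum_{W\subseteq A}f^W$ satisfying $\mathbb E[f\mid x_K]=\sum_{W\subseteq K}f^W$. Let $f^{\le s}$ be the sum over those $W$ that can be covered by $s$ lines, and let $f^{>s}=f-f^{\le s}$. All function norms are $L^2$ norms.

**Lemma 5.3 (Low Part).** *Let $0\le f\le1$ and fix $s$. Then $f^{\le s}$ is polynomially bounded. If $\mathbb E[f\mid x_J]\prec a$ for every bounded set $J$ of lines, then $\|f^{\le s}\|\prec a$.*

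**Proof.** Let $\mathcal K$ consist of all intersections of unions of at most $s$ lines. Each member lies in $s$ lines, and meets each of them either fully or in at most $s$ cells. Thus $\mathcal K$ has polynomial size, and its chains have bounded length.

Let $f_K$ be the sum of the $f^W$ whose smallest superset in $\mathcal K$ is $K$. Then $f_K=\mathbb E[f\mid x_K]-\sum_{K'\subsetneq K}f_{K'}$. By induction along chains, $f^{\le s}=\sum_Kf_K$ is polynomially bounded.

For the second claim, read each line independently with probability $m^{-\varepsilon}$, and output the conditional expectation $h$ of $f$ given what was read. Then
$$\mathbb E[h\mathbf 1(J\subseteq O)\mid x_J]=m^{-\varepsilon|J|}\,\mathbb E[f\mid x_J]\prec a.$$
Lemma 5.2 gives $\mathbb E[h\mid x]\prec a$. Also $\mathbb E[h\mid x]=\sum_W\Pr(O\text{ covers }W)f^W$. Therefore
$$m^{-\varepsilon s}\|f^{\le s}\|^2\le\big\langle f,\mathbb E[h\mid x]\big\rangle\prec a^2.$$
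Since $\varepsilon$ is arbitrary, the claim follows. □

### 5.4 The Remaining Components

Suppose that a procedure reads distinct objects $o_1,o_2,\dots$ of a uniform array in $\mathcal Y^A$. Let $Q_t=o_1\cup\dots\cup o_t$ and $\nu_t=o_t\setminus Q_{t-1}$.

We may generate the answers *lazily*. Give each object $o$ its own independent uniform array $y_o\in\mathcal Y^o$, and answer the cells of $\nu_t$ from $y_{o_t}$. This does not change the distribution of the transcript.

For $G:\mathcal Y^A\to\mathbb R$, let $\bar G$ be obtained by substituting all answers received and averaging over the other cells.

**Lemma 5.4 (High Part).** *Fix $s$. Let $G$ be polynomially bounded, with $G^W=0$ whenever $W$ is covered by at most $s$ objects. Suppose that $\Pr(S\subseteq O\mid (y_o)_{o\in S})\prec w(S)$ for $|S|=s+1$, where $w$ is deterministic. Then*
$$\mathbb E\bar G^2\prec|A|\sum_W\|G^W\|^2\sum_{\substack{|S|=s+1\\ \text{each }o\in S\text{ meets }W}}w(S).$$

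**Proof.** Let $\mathsf E_K$ average over the cells of $K$, and let $\mathsf R_t$ substitute the answers received at step $t$. Starting from $X_0^0=G$ and $X_0^j=0$ for $j\ne0$, define
$$X_t^j=\mathsf E_{\nu_t}X_{t-1}^j+(\mathsf R_t-\mathsf E_{\nu_t})X_{t-1}^{j-1}.$$
Then $\sum_jX_t^j=\mathsf R_t\cdots\mathsf R_1G$, and $X_t^j=0$ for $j>|A|$.

For $j\le s$, the mean of $X_t^j$ is a signed sum of conditional expectations of $G$ given cells inside $j$ objects, so it vanishes. At the final time, Cauchy–Schwarz therefore gives $\bar G^2\le|A|\sum_{j>s}\|X^j\|^2$.

Given the past, the second term of the recursion has mean zero. Hence
$$\mathbb E_{t-1}\|X_t^j\|^2=\|\mathsf E_{\nu_t}X_{t-1}^j\|^2+\|(I-\mathsf E_{\nu_t})X_{t-1}^{j-1}\|^2.$$
Summing over $j>s$ and telescoping in $t$ gives
$$\mathbb E\bar G^2\le|A|\sum_t\mathbb E\|(\mathsf R_t-\mathsf E_{\nu_t})X_{t-1}^s\|^2.\tag{3}$$

Let $\Delta_o$ be substitution of the whole array $y_o$, minus $\mathsf E_o$. Put $U_t^0=G$ and
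$$U_t^j=\sum_{t_1<\dots<t_j\le t}\Delta_{o_{t_j}}\cdots\Delta_{o_{t_1}}G.$$
In each product, a cell is acted on only by the earliest factor whose object contains it. If that cell was revealed still earlier by an object outside the product, the substituted entry was never used, so it is uniform given the transcript. Comparing terms gives
$$(\mathsf R_t-\mathsf E_{\nu_t})X_{t-1}^s=\mathbb E\big[\mathsf E_{Q_t}\Delta_{o_t}U_{t-1}^s\ \big|\ \text{transcript up to }t\big].\tag{4}$$

For an ordered tuple $S$ of $j$ distinct objects, let $\Delta_S$ apply their operators in order. Let $t(S)$ be the time at which its first object is read. We allow each factor to use either $y_o$ or an independent copy $y'_o$. Summing over the tuples and these choices, set
$$\Sigma_j=\sum\mathbb E\Big[\mathbf 1(S\text{ is read in order})\,\big\|\Delta_SU_{t(S)-1}^{s+1-j}\big\|^2\Big].$$
By (3), (4) and Jensen's inequality, $\mathbb E\bar G^2\le|A|\Sigma_1$.

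Let $j\le s$. Fix $S$ and condition on its arrays and their copies. The process $\Delta_SU_t^{s+1-j}$, stopped just before any member of $S$ is read, is a martingale with increments $\Delta_S\Delta_{o_t}U_{t-1}^{s-j}$. Apply (1), and express the conditional variances using $y'_{o_t}$. Multiplying by the indicator, taking expectations and summing gives $\Sigma_j\prec\Sigma_{j+1}$.

Finally, $\Delta_SG$ depends only on the arrays of $S$ and their copies. The hypothesis thus gives $\Sigma_{s+1}\prec\sum_Sw(S)\,\mathbb E\|\Delta_SG\|^2$. Here $\mathbb E\|\Delta_SG\|^2$ is the sum of $\|G^W\|^2$ over those $W$ that meet every object of $S$ outside its predecessors. □

## 6. ANALYSIS

Informally, the proof of Theorem 4.2 has three steps. We first show that, for almost every $g$, a randomly relabeled algorithm cannot favor any small set of lines. We then show that its output is essentially explained by a bounded *core* of lines. Finally, we show that a blind sample contains enough cores to reproduce the output.

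### 6.1 Normal Form

By transposition assume $k\le n$, so that $k\le m$. An algorithm evaluates or returns at most $m+r$ distinct rows. Renaming them in order of first appearance does not change the distribution of its result. The census therefore simulates it exactly if $k\le m^\gamma/2$. The same holds if $nk\le m^{1+\gamma}$, since the census then sees all of $g$.

The case $n>m^3$ follows from the case $n=m^3$. Both censuses read the same rows and no complete columns. Passing to the larger matrix appends independent uniform rows to both results, which cannot increase their distance.

We may thus assume
$$m^\gamma/2<k\le m,\qquad k\le n\le m^3,\qquad nk>m^{1+\gamma}.$$
Put
$$\theta=m^{-\gamma/4},\qquad\eta=\frac{2m}{\theta nk}\le2\theta^3.$$

Run the algorithm through a uniformly random relabeling, and serve its requests as follows. When the number of requests in a line first exceeds $\theta$ times its length, *open* the line, meaning read all of it. If the requested cell is still unknown, *probe* it, meaning read that cell alone. At the end, open any returned rows that are still unopened.

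At most a fraction $\theta$ of each line is probed. At most $\eta n$ rows and $\eta k$ columns are opened. The objects are now lines and single cells, and $O$ consists of the opened lines and probed cells. The *run* records the objects read, the answers and the returned configuration.

A set $S$ of objects *involves* its own lines and both lines through each of its cells. If $S$ contains $l$ lines and involves $v$ lines, put
$$w(S)=\min(\eta^l,\theta^{v/3}).$$
Note that $v\ge\sqrt{|S|}$.

**Proposition 6.1 (Spread).** *For every bounded set $S$ of objects, $\Pr(S\subseteq O\mid g)\prec w(S)$.*

The next two subsections prove this by revealing $g$ in a bounded number of stages.

### 6.2 Conditioning on Finitely Many Lines

The induction must accommodate the lazy arrays of Lemma 5.4, so we enlarge the model. Put $\Lambda=\theta^{-1/6}$, and fix an integer $R$ with $\Lambda^{R-1}\ge m^4$. Give each cell an independent *mark*
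$$\omega_e=(g_e,g_e^{\rm row},g_e^{\rm col},\lambda_e).$$
Its components are independent. The first three are uniform on $\mathcal Y$. The level $\lambda_e\in\{0,\dots,R-1\}$ satisfies $\Pr(\lambda_e\ge i)=\Lambda^{-i}$ for $i<R$. Let $A_i=\{e:\lambda_e\ge i\}$, so that $A_R=\emptyset$.

A *variant* is a bounded set $L$ of lines, with a level $i(\ell)\in\{0,\dots,R\}$ for each $\ell\in L$. When $\ell\in L$ is opened, its previously unanswered cells in $A_{i(\ell)}$ are answered from $g^{\rm row}$ or $g^{\rm col}$, according to the direction of $\ell$. All other answers come from $g$, and an answer once given is kept. Adding lines of level $R$ to $L$ does not change the run.

**Local changes.** Let $K$ be a bounded set of cells. For $z\in\mathcal Y^K$, obtain $\omega^z$ from $\omega$ by setting the marks on $K$ to $(z_e,z_e,z_e,0)$. The law of $\omega^z$ has bounded density with respect to that of $\omega$.

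Each cell is answered at most once. So if an answering rule agrees with a variant outside $K$, each of its runs on $\omega$ is a run of that variant on some $\omega^z$, with the same internal randomness. In particular, for a nonnegative function $h$ of the run and any set $K'$ of cells,
$$\mathbb E[h\mid\omega_{K'},\omega_K]\le O(1)\,\mathbb E[h\mid\omega_{K'}].\tag{5}$$

**Lemma 6.2 (Symmetry).** *Fix a variant $L$ and a bounded set of lines $L^*\supseteq L$. Let $h\ge0$ be a polynomially bounded function of the run, invariant under relabelings that fix each line of $L^*$. Suppose that $\mathbb E[h\mid\omega_L]\prec a$. Then, for $\ell\notin L^*$ and $e\in\ell$,*
$$\mathbb E[h\mathbf 1(\ell\text{ is opened})\mid\omega_L]\prec\eta a,\qquad\mathbb E[h\mathbf 1(e\text{ is probed})\mid\omega_L]\prec\theta a.$$

**Proof.** Let $K$ consist of the cells where $\ell$ crosses $L$. By local changes, it suffices to prove both bounds at each $\omega_L^z$.

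By Chernoff's inequality, outside an event of superpolynomially small probability, a constant fraction of the lines parallel to $\ell$ lie outside $L^*$ and carry the same marks on $L$ as $\ell$. Exchanging such a line with $\ell$ preserves $h$ and the conditional law of the run. All these lines therefore give the same conditional expectations, where $e$ is moved along its other line.

In every run, at most a fraction $\eta$ of the parallel lines is opened, and at most a fraction $\theta$ of the other line through $e$ is probed. Averaging gives the two bounds. □

**Lemma 6.3 (Unopened Lines).** *Fix a variant $L$ and let $L'\subseteq L$. Let $E$ be an event invariant under relabelings that fix each line of $L$. Suppose that whenever $E$ occurs, this is known before any line of $L\setminus L'$ is opened. If $\Pr(E\mid\omega_{L'})\prec a$, then $\Pr(E\mid\omega_L)\prec a$.*

The hypothesis can be checked in the smaller variant $L'$, since the other levels do not affect $E$.

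**Proof.** Suppose $\Pr(E\mid\omega_L)\prec u$. Stop the run once $E$ is decided, or just before a line of $L\setminus L'$ is opened. We apply Lemma 5.1 to $\mathbf 1_E$. The variables are the marks of those cells that lie on a line of $L\setminus L'$ and on no other line of $L$. The other marks on $L$ form the background, and the marks off $L$ are internal randomness.

By (5), the mean is $\prec a$. A variable is read only if its cell is probed, or if its other line, which is outside $L$, is opened. Lemma 6.2 thus gives $f_e\prec\theta u$. Hence $\Pr(E\mid\omega_L)\prec a+\theta u$. Iterating from $u=1$ proves the claim. □

**Lemma 6.4 (Initial Spread).** *For every variant $L$ and bounded $S$, we have $\Pr(S\subseteq O\mid\omega_L)\prec w(S)$.*

**Proof.** We may enlarge $L$ to contain all lines involved in $S$.

We first show by induction on $l$, for all variants, that given lines $\ell_1,\dots,\ell_l$ are opened in this order with conditional probability $\prec\eta^l$. Split this event according to the set $L'$ of lines of $L$ opened before $\ell_l$. In the variant $L'$, the induction hypothesis and Lemma 6.2 bound its probability given $\omega_{L'}$ by $\prec\eta\cdot\eta^{l-1}$. Lemma 6.3 transfers the bound to $\omega_L$. Summing over orders gives the first bound in $w(S)$.

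For the second bound, split $\{S\subseteq O\}$ according to the set $L'$ of lines of $L$ that are ever opened. If $L'$ contains at least $v/3$ involved lines, the first bound suffices.

Otherwise, at least $v/3$ mutually parallel involved lines lie outside $L'$, and each contains a probed cell of $S$. Choose one such cell in each. Apply Lemma 6.2 to these cells in turn, in the variant $L'$, adding the lines through earlier cells to $L^*$. This gives $\prec\theta^{v/3}$, and Lemma 6.3 again transfers the bound. □

### 6.3 Conditioning on the Whole Matrix

**Proof of Proposition 6.1.** Let $\omega_e^{(i)}$ equal $\omega_e$ if $\lambda_e<i$, and a blank symbol otherwise. Let $\mathcal G_i(L)$ be generated by $\omega_L$ and all the $\omega_e^{(i)}$. We prove by induction on $i$ that
$$\Pr(S\subseteq O\mid\mathcal G_i(L))\prec w(S)\quad\text{for all variants }L\text{ and bounded }S.\tag{6}$$
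The case $i=0$ is Lemma 6.4. The case $i=R$ with $L=\emptyset$ is the proposition.

Assume (6) for $i$, and fix $L$, $S$ and $\varepsilon>0$. Put
$$f=\Pr(S\subseteq O\mid\mathcal G_{i+1}(L)),\qquad F=\mathbf 1\big(f>m^\varepsilon w(S)\big),\qquad x_e=\omega_e^{(i+1)}.$$
For a bounded set $J$ of lines outside $L$, let $\mathcal H(J)$ be generated by $\mathcal G_i(L)$ and $x_J$. We claim that
$$\mathbb E[F\mid\mathcal H(J)]\prec\beta\ \text{ for all such }J\quad\Longrightarrow\quad\mathbb E[F\mid\mathcal H(J)]\prec m^{-\varepsilon}\beta\ \text{ for all such }J.\tag{7}$$
Iterating (7) from $\beta=1$ shows that $\mathbb EF$ is superpolynomially small, which gives (6) for $i+1$.

To prove (7), condition on $\mathcal H(J)$. Both $f$ and $F$ are then functions of the independent variables $x_A$, where $A$ consists of the cells of $A_i$ on no line of $L\cup J$. For any fixed $s$,
$$m^\varepsilon w(S)\,\mathbb E[F\mid\mathcal H(J)]\le\langle f,F\rangle=\langle f^{\le s},F^{\le s}\rangle+\langle f,F^{>s}\rangle.\tag{8}$$

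*The low part.* For any further bounded set $J'$ of lines, $\mathcal H(J\cup J')\subseteq\mathcal G_i(L\cup J\cup J')$. So (6) gives $\mathbb E[f\mid\mathcal H(J\cup J')]\prec w(S)$. Lemma 5.3 applies to both $f$ and $F$, and gives
$$|\langle f^{\le s},F^{\le s}\rangle|\prec w(S)\beta.$$

*The high part.* Let $G(g_A)=\mathbb E[F^{>s}\mid g_A,\mathcal H(J)]$. This function is polynomially bounded by Lemma 5.3. Its components vanish on sets covered by $s$ lines, and hence on sets covered by $s$ objects.

Given $\mathcal G_i(L\cup J)$, the run is a procedure reading $g_A$ through the objects that meet $A$. It uses no other part of the marks on $A$. Therefore
$$\langle f,F^{>s}\rangle=\mathbb E\big[\mathbf 1(S\subseteq O)\,\bar G\ \big|\ \mathcal H(J)\big].\tag{9}$$

We check the hypothesis of Lemma 5.4 with background $\mathcal G_i(L\cup J)$. Let $S'$ consist of $s+1$ objects meeting $A$, and let $J'$ be its set of lines. Conditioning on the arrays of its single cells costs at most a constant factor, so we need only condition on the arrays of $J'$.

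Take these arrays from $g^{\rm row}$ and $g^{\rm col}$. All other lazy answers are fresh uniform values, so they may be taken from $g$. Compare the resulting answering rule with the variant on $L\cup J\cup J'$ that keeps the levels on $L$, has level $R$ on $J$, and has level $i$ on $J'$. The two differ only where $J'$ crosses $L\cup J$. Local changes and (6) therefore give the required bound $\prec w(S')$.

Put $d=\Lambda\ln^2m$. If $i<R-1$, each $x_e$ with $e\in A$ is blank with probability $1/\Lambda$, independently of $g_e$. So every centered function $\phi(x_e)$ satisfies $\|\mathbb E[\phi\mid g_e]\|^2\le(1-1/\Lambda)\|\phi\|^2$. Taking tensor products gives
$$\|G^W\|^2\le(1-1/\Lambda)^{|W|}\|F^W\|^2.$$
Thus the sets with $|W|>d$ carry superpolynomially small total weight. If $i=R-1$, then $\mathbb E|A_i|\le1$, so $|A|\le d$ outside an event of superpolynomially small probability. In both cases $\|G\|\le1$.

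If $|W|\le d$, the objects meeting $W$ involve at most $2d$ lines in total. Among the sets of $s+1$ such objects, $O((2d)^v)$ involve exactly $v$ lines, and $\sqrt s\le v\le2s+2$. Since $d\theta^{1/3}\prec\theta^{1/6}$, their total weight under $w$ is $\prec\theta^{\sqrt s/6}$. Lemma 5.4 and (9) now give
$$\langle f,F^{>s}\rangle^2\prec m^4\theta^{\sqrt s/6}.$$
Choosing $s$ large makes this smaller than any prescribed power of $m$. Hence (8) implies (7). □

### 6.4 Cores

We return to the original model, without variants. Let $\mathcal C$ be the set of configurations, which has polynomial size, and put $\alpha=1/(m|\mathcal C|)$. Since $\eta\le2\theta^3$, we can fix $s\ge r$ such that
$$\eta^l/\alpha\le\theta^l\quad\text{for all }l>s.\tag{10}$$

Call $(c,J)$ *admissible* if $J$ is a set of at most $s$ lines containing the rows of $c$. Give each admissible pair a nonnegative weight function $a_{c,J}(g_J)$. For a run returning $c$, put
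$$Z=\alpha+\sum_{J\subseteq O}a_{c,J}(g_J),$$
where the sum is over admissible pairs. Choose the weights to maximize
$$\mathbb E\ln Z-\sum_{c,J}\theta^{|J|}\,\mathbb E\,a_{c,J}(g_J).$$
This is a continuous concave function of finitely many nonnegative variables, and it tends to $-\infty$ at infinity. So a maximizer exists. Averaging it over relabelings gives an invariant maximizer.

For any set $J$ of lines, write $h_{c,J}=\mathbf 1(c\text{ is returned},\ J\subseteq O)/Z$. For admissible pairs, the first-order conditions are
$$\mathbb E[h_{c,J}\mid g_J]\le\theta^{|J|},\quad\text{with equality where }a_{c,J}(g_J)>0.\tag{11}$$

Assign the run the *core* $J\subseteq O$ with probability $a_{c,J}(g_J)/Z$, and no core with probability $\alpha/Z$. The returned rows are always opened. Applying (11) with $J$ equal to these rows shows that the probability of having no core is at most $\alpha|\mathcal C|=1/m$.

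Define
$$\pi_{c,J}(g)=\Pr(c\text{ is returned with core }J\mid g)=a_{c,J}(g_J)\,\mathbb E[h_{c,J}\mid g]$$
and $\tilde\pi_{c,J}=\mathbb E[\pi_{c,J}\mid g_J]$. By (11), $\tilde\pi_{c,J}=\theta^{|J|}a_{c,J}$. In particular, the weights are polynomially bounded.

**Lemma 6.5 (Cores Are Local).** $\ \sum_{c,J}\mathbb E|\pi_{c,J}-\tilde\pi_{c,J}|\prec\theta^{1/2}$.

**Proof.** Fix an admissible $(c,J)$. We apply Lemma 5.2 to $h_{c,J}$ with background $g_J$. The objects are the lines outside $J$ and the cells on no line of $J$. Proposition 6.1 supplies the first hypothesis, and (11) bounds the mean by $\theta^{|J|}$. It remains to show that, for bounded nonempty $S$,
$$\mathbb E[h_{c,J}\mathbf 1(S\subseteq O)\mid g_J,g_S]\prec\theta^{|J|+1}.$$
Conditioning on the single cells of $S$ costs a constant factor. Let $I$ be the set of lines in $S$.

If $I\ne\emptyset$, it suffices to bound $\mathbb E[h_{c,J\cup I}\mid g_{J\cup I}]$. When $|J\cup I|\le s$, use (11). Otherwise use $Z\ge\alpha$, Proposition 6.1 and (10).

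If $I=\emptyset$, take a cell of $S$. Its row belongs to neither $J$ nor $c$. Lemma 6.2, with $L=J$ and with $L^*$ consisting of the lines of $J$ and $c$, gives the bound.

Lemma 5.2 now yields $|\pi_{c,J}-\tilde\pi_{c,J}|\prec\theta^{1/2}\tilde\pi_{c,J}$. Summing, and using $\sum\mathbb E\tilde\pi_{c,J}\le1$, proves the claim. □

### 6.5 Simulation by the Census

**Proof of Theorem 4.2.** Let $\Gamma$ contain each line independently with probability $p=\eta/\theta<1$. Define
$$z_c=\sum_{J\subseteq\Gamma}p^{-|J|}\tilde\pi_{c,J}(g_J),\qquad z_c^*=\sum_{J\subseteq\Gamma}p^{-|J|}\pi_{c,J}(g).$$
The numbers $z_c$ can be computed from the lines of $\Gamma$. Return $c$ with probability proportional to $z_c$. If all $z_c$ vanish, return a uniformly random configuration.

We have $\mathbb E[z_c^*\mid g]=\sum_J\pi_{c,J}(g)$, which is the conditional probability that the algorithm returns $c$ and has a core. Lemma 6.5 gives $\sum_c\mathbb E|z_c-z_c^*|\prec\theta^{1/2}$.

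Terms with disjoint cores are independent given $g$, and every core is contained in $O$. By Proposition 6.1,
$$\operatorname{Var}\Big(\sum_cz_c^*\ \Big|\ g\Big)\le\sum_{c,J}\pi_{c,J}(g)\sum_{\emptyset\ne I\subseteq J}p^{-|I|}\Pr(I\subseteq O\mid g)\prec\frac\eta p=\theta.$$
Hence $\mathbb E|\sum_cz_c-1|\prec\theta^{1/2}$. Normalizing the vector $z$ changes it by $|\sum_cz_c-1|$ in $\ell^1$. The laws of $(g,c)$ under this sampler and under the relabeled algorithm are therefore at total variation distance $\prec\theta^{1/2}=m^{-\gamma/8}$.

The sampler commutes with relabelings. Given $\Gamma$, the law of its result thus depends only on the numbers of rows and columns in $\Gamma$. These numbers have means $2m^{1+\gamma/2}/k$ and $2m^{1+\gamma/2}/n$. By Markov's inequality, the census holds that many of each except with probability at most $4m^{-\gamma/2}$.

The selection function draws the two numbers, picks that many census rows and columns at random, and applies the sampler's rule. If there are too few, it returns a random configuration. The total error is at most $m^{-\gamma/8+o(1)}+4m^{-\gamma/2}$, which is below $m^{-\gamma/10}$ for large $m$. The sequence of instances was arbitrary, so the threshold on $m$ depends only on $|\mathcal Y|$, $r$ and $\gamma$. □

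### 6.6 Large Free Lunches

**Proof of Theorem 4.4.** Let $\mathcal Y=\{0,\dots,q-1\}$, and let $M$ be the odd member of $\{k^{j+1},k^{j+1}+1\}$. For a set $T$ of $j$ tests, let $P_T$ be the set of candidates with outcome $0$ on all of $T$. Put
$$\sigma(c,T)=\#\{(c',t):c'\in P_T\setminus\{c\},\ t\notin T,\ g(c',t)=g(c,t)\}.$$
Declare $c$ a solution if $c\in P_T$ and $M$ divides $\sigma(c,T)$ for some $T$. Use the same rule in every context. This concept is label-independent.

We need one estimate. Suppose that an integer random variable $X$ lies in some residue class modulo $M$ with probability exactly $1/q$. Since $1-\cos(2\pi/M)\ge8/M^2$,
$$|\mathbb Ee^{2\pi iX/M}|^2\le1-\frac8{qM^2}.$$
Consequently, a sum $X^*$ of at least $nq^{-j}/16$ independent such variables satisfies
$$|\mathbb Ee^{2\pi iX^*/M}|\le e^{-k/16}.\tag{12}$$
Because $j\le\log_2k$, we also have $M=\exp(O(\log^2k))$.

*The adaptive algorithm.* Fix $T$, read its columns, and then read the rows of $P_T$. With probability $1-o(1)$ we have $nq^{-j}/2\le|P_T|\le2nq^{-j}$. The cost is then at most $jn+2qn=m$, and the algorithm knows $\sigma(c,T)$ for all $c\in P_T$.

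Condition on such a $P_T$, and take distinct $c,c'\in P_T$. Except with probability at most $2e^{-\sqrt k/2}$, their rows agree in some column outside $T$ and differ in another. Condition on two such rows, and consider $a\sigma(c,T)+b\sigma(c',T)$ for $(a,b)\not\equiv(0,0)$ modulo $M$.

If $a+b\not\equiv0$, apply (12) to the other rows of $P_T$ in a column of agreement. Otherwise apply it in a column of disagreement, where $a\not\equiv b$ because $M$ is odd. All nontrivial Fourier coefficients of the pair of residues are thus at most $e^{-k/16}$ in modulus.

It follows that each residue vanishes with probability $(1+o(1))/M$, and both vanish with probability $(1+o(1))/M^2$. Since $|P_T|/M\to\infty$, Chebyshev's inequality shows that the algorithm finds a solution with probability $1-o(1)$.

*Non-adaptive algorithms.* Fix the internal randomness. For each $T$, at least $nk/2-jn\ge nk/4$ unevaluated cells lie outside its columns. So some column $t(T)\notin T$ has at least $n/4$ unevaluated cells. Call $T$ *good* if at least $nq^{-j}/8$ of these lie in rows of $P_T$. By Chernoff's inequality, all $T$ are good with probability $1-o(1)$.

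Fix $T$. Condition on the evaluated cells, which determine the returned candidate $c$, and on the columns of $T$. Then condition on all remaining cells except the unevaluated ones in column $t(T)$ and rows $P_T\setminus\{c\}$. If $T$ is good, (12) and Fourier inversion show that $M$ divides $\sigma(c,T)$ with probability at most $1/M+e^{-k/16}$.

A union bound over $T$ bounds the success probability by $o(1)+k^j(1/M+e^{-k/16})=o(1)$. □

## 7. CONCLUSIONS & FUTURE WORK

Under the assumptions of Theorem 4.2, the NFL theorem survives in two-population coevolution at the level of exponents. One non-adaptive heuristic is optimal, up to a factor $m^{o(1)}$ in budget and vanishing additive error, for every label-independent solution concept. Only the candidate selection function needs to know which concept is intended. Theorem 4.4 shows that the remaining factor can exceed every power of $\log m$.

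The theorem does not bound the running time of the selection function. Its additive error also leaves very small success probabilities uncontrolled, and it makes no claim about structured distributions of interaction functions.

The exact size of the largest free lunch remains open. For a fixed outcome set it lies between $\exp(\Omega(\sqrt{\log m}))$ and $m^{o(1)}$, and we conjecture that the lower bound has the right form. It is also open whether Theorem 4.2 extends to three or more populations, and what replaces it when configurations have unbounded size.
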